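# Lower-Order Restricted Eigenvalues: Convergence Rate and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract** The recovery bound of $\ell_{2,p}$ regularization is governed by the $(2,p)$-group restricted eigenvalue $\Phi_p$. Hu, Lu, Yang and Zhang proved that $\Phi_p$ tends to the group sparse eigenvalue $\Phi(2S)$ as $p\to0_+$. We ask how small $p$ must be for this limit to take effect, and what values $\Phi_p$ takes on the way. For a fixed nondegenerate matrix, the gap is asymptotic to $C(\Delta p)^{1/p}$ with explicit constants. For a Gaussian matrix with $m$ rows and $N$ groups of size $d$, we determine $\log\Phi_p$ as a function of $p$, with sharp constants, throughout the range $2Sd\le m=o(S\log(N/S))$. When $m$ is proportional to $Sd$, there are two phase transitions. At the first, $\Phi_p$ becomes polynomially smaller than $\Phi(2S)$, and at the second it vanishes. In particular, with exactly $2S$ measurements and $S\to\infty$, $\ell_p$ minimization recovers all $S$-sparse vectors up to the exponent $p\sim1/(2S\log(N/S))$, and no further.

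**Keywords** group sparse optimization, lower-order regularization, restricted eigenvalue, sparse eigenvalue, phase transition, Gaussian matrix

## 1 Introduction

Group sparse optimization seeks a solution of an underdetermined system $Ax=b$ whose nonzero entries lie in few groups. Here $A\in\mathbb R^{m\times Nd}$, the coordinates form $N$ groups $\mathcal G_1,\dots,\mathcal G_N$ of size $d$, and the true solution $\bar x$ has $S$ nonzero groups. Ordinary sparsity is the case $d=1$. A standard model is
$$\min_x\ \|Ax-b\|^2+\lambda\|x\|_{2,p}^p,\qquad \|x\|_{2,p}^p:=\sum_{j=1}^N\|x_{\mathcal G_j}\|^p, \tag{1.1}$$
where $0\le p\le1$ and $0^0=0$. It runs from the group Lasso at $p=1$ to the penalty $\|x\|_{2,0}$, which counts nonzero groups, at $p=0$.

### 1.1 Lower-order restricted eigenvalues

Let $u_1(x)\ge\dots\ge u_N(x)$ be the sorted group norms of $x$, and let $x^{[k]}$ retain the $k$ largest groups. The $(2,p)$-group restricted eigenvalue of [9], in the form given in [10, (2.20)], is
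$$\Phi_p:=\Phi_p(S,S)=\min_{0\ne x\in C_p(S)}\frac{\|Ax\|}{\|x^{[2S]}\|},\qquad C_p(S):=\Big\{x:\sum_{i>S}u_i^p\le\sum_{i\le S}u_i^p\Big\}.$$
It is nonincreasing in $p$. Its value at $p=0$ is the group sparse eigenvalue
$$\Phi(2S)=\min\{\|Ax\|:\|x\|=1,\ \|x\|_{2,0}\le2S\}.$$

The condition $\Phi_p>0$ is the null space property. It holds exactly when $\ell_{2,p}$ minimization subject to $Ax=b$ recovers every $S$-group sparse vector (see [8] for $d=1$). The size of $\Phi_p$ controls stability: by [9, Theorem 9], every global minimum $x^*$ of (1.1) satisfies
$$\|x^*-\bar x\|^2\le2\lambda^{\frac2{2-p}}S\big/\Phi_p^{\frac4{2-p}}. \tag{1.2}$$

Hu, Lu, Yang and Zhang [10, Proposition 2.4] showed by epi-convergence that $\Phi_p\to\Phi(2S)$ as $p\to0_+$. They used this to pass from (1.2) to a bound for the $\ell_{2,0}$ model. Their argument gives no scale for $p$, which leads to our question: *how does $\Phi_p$ descend from $\Phi(2S)$ to zero as $p$ increases?*

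### 1.2 Earlier quantitative results

Earlier work mostly concerns whether $\Phi_p$ is positive, with $d=1$. Foucart and Lai [6] and Sun [14] derived exponents $p$ that guarantee recovery from restricted isometry constants. Chen and Gu [2] studied the continuity and monotonicity of the null space constant in $p$.

For Gaussian matrices, Chartrand and Staneva [1] proved that $m\ge C_1S+C_2pS\log(N/S)$ suffices. Foucart, Pajor, Rauhut and Ullrich [7] proved that this order is necessary. Together these results locate the largest usable exponent up to a constant factor, provided that $m/S$ is large. For fixed $p$ and $m$ proportional to $N$, Wang, Xu and Tang [15] found the exact threshold as $m/N\to1$, and Stojnic [13] gave bounds for general ratios. At $p=0$, sharp limits for sparse eigenvalues with $m\asymp\log N$ appear in [5]. We know of no earlier determination of the size of $\Phi_p$ between its two extremes.

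### 1.3 Aims of this paper

For a fixed nondegenerate matrix, we show that the convergence is faster than exponential in $1/p$, and we find its exact asymptotics; see Theorem 2.1.

Our main result, Theorem 3.1, concerns Gaussian matrices. Write $L=\log(N/S)$ and suppose that $2Sd\le m=o(SL)$. This is the range in which $p=0$ works but no fixed $p>0$ does. We prove that
$$\Phi_p\approx\exp(-L\,\gamma(pL))$$
for an explicit function $\gamma$. The error consists of factors $1+o(1)$ in the exponent and in the argument of $\gamma$. The parameters $S$ and $d$ may be fixed or may grow.

For $S\to\infty$, the theorem has the following consequences.

- If $d=1$ and $m=2S+j$ with $j$ fixed, then $\Phi_p$ reaches zero at $p\sim(j+1)/(2SL)$. For $m=2S$, the lower bound of [7] excludes only exponents $p\gtrsim1/L$.
- If $m\sim\beta Sd$ with $\beta>2$, then $\log\Phi_p$ departs from $\log\Phi(2S)$ at $p\sim(1-2/\beta)d/L$. The eigenvalue vanishes at the larger exponent $p\sim\nu d/L$, where $(\beta-1)e^{-\nu/(\beta-1)}=1+\nu$.
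- If $m/(Sd)\to\infty$ and $pSL/m\to\mu>0$, then $(\Phi_p)^p\to\max\{e^{-\mu}-\mu,0\}$.

The proof identifies which decay profiles $(u_i)$ occur among vectors that $A$ nearly annihilates. Each initial segment of the profile must satisfy a linear constraint, much as in Derrida's generalized random energy model [3]. We prove necessity by a covering argument. For sufficiency, we apply the second moment method for spiked Wishart matrices [11] to a negative spike with many scales. Sparse negative spikes were used to study restricted isometry in [4].

### 1.4 Notations and organization

Throughout, $N>2S$, logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. We call $x\in C_p(S)$ *normalized* if $\|x^{[S]}\|^2=S$. By concavity of $y\mapsto y^{p/2}$, a normalized vector satisfies
$$u_S\le1\quad\text{and}\quad\sum_{i>S}u_i^p\le S. \tag{1.3}$$
Section 2 treats a fixed matrix. Section 3 proves the main theorem, and Section 4 evaluates it in three regimes.

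## 2 Convergence rate for a fixed matrix

We start with an elementary bound in the spirit of [6]. Put $q_p:=(S/(S+1))^{1/p-1/2}$.

**Proposition 2.1.** *Let $0<p\le1$. Every $x\in C_p(S)$ satisfies $\|x-x^{[2S]}\|\le q_p\|x^{[2S]}\|$. Consequently,*
$$0\le\Phi(2S)-\Phi_p\le q_p\|A\|.$$

*Proof.* For normalized $x$, (1.3) gives $(S+1)u_{2S+1}^p\le S$. Hence $\|x-x^{[2S]}\|^2\le Su_{2S+1}^{2-p}\le Sq_p^2$. The second assertion follows from the triangle inequality and $C_0(S)\subseteq C_p(S)$. □

For a nondegenerate matrix the convergence is faster. If $y$ has exactly $2S$ nonzero groups, define
$$\Delta_j(y):=\sum_{i=1}^S\big[(\log u_i(y))^j-(\log u_{S+i}(y))^j\big],\qquad j=1,2.$$

**Theorem 2.1.** *Suppose that $\Phi(2S)>0$ is attained at a unit vector $\hat x$ that is unique up to sign. Suppose that $\hat x$ has $2S$ nonzero groups, not all of equal norm, and that*
$$G:=\max\{\|A_{\mathcal G_j}^\top A\hat x\|:\hat x_{\mathcal G_j}=0\}>0.$$
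*Then, with $\Delta_j=\Delta_j(\hat x)$,*
$$\Phi(2S)-\Phi_p\sim\frac{G}{\Phi(2S)}\,e^{\Delta_2/(2\Delta_1)}(p\Delta_1)^{1/p}\qquad\text{as }p\to0_+.$$

*Proof.* Set $h_p(y):=\big(\sum_{i\le S}(u_i^p-u_{S+i}^p)\big)^{1/p}$. Since $\Delta_1(\hat x)>0$, Taylor expansion gives, uniformly for $2S$-group sparse $y$ near $\hat x$,
$$h_p(y)=(p\Delta_1(y))^{1/p}e^{\Delta_2(y)/(2\Delta_1(y))}(1+O(p)). \tag{2.1}$$

Let $z$ be supported on a group attaining $G$, with direction $-A_{\mathcal G_j}^\top A\hat x$ and norm $h_p(\hat x)$. For small $p$, we have $\hat x+z\in C_p(S)$ and $(\hat x+z)^{[2S]}=\hat x$. Thus
$$\Phi_p\le\Phi(2S)-(G/\Phi(2S)+o(1))\,h_p(\hat x).$$

Conversely, let $x=y+z$ attain $\Phi_p$, where $y=x^{[2S]}$ is a unit vector. Proposition 2.1 gives $\|Ay\|\le\Phi(2S)+q_p\|A\|$. By compactness and uniqueness, $y\to\hat x$ after a choice of signs, so their group supports eventually agree. The least eigenvalue of $A^\top A$ on that support is simple. Hence $\|y-\hat x\|=O(\sqrt{q_p})=o(p)$.

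The functions $\Delta_j$ are Lipschitz near $\hat x$, so (2.1) yields $h_p(y)\sim h_p(\hat x)$. The cone condition gives $\|z\|_{2,1}\le\|z\|_{2,p}\le h_p(y)$. Therefore
$$\Phi_p\ge\|Ay\|+\frac{\langle Ay,Az\rangle}{\|Ay\|}\ge\Phi(2S)-(G/\Phi(2S)+o(1))\,h_p(\hat x).$$
The two bounds and (2.1) prove the theorem. □

## 3 Restricted eigenvalues of Gaussian matrices

From now on, $A$ has independent $\mathcal N(0,1/m)$ entries. All limits are taken along a sequence of parameters $(m,N,S,d)$ such that
$$m\ge2Sd\quad\text{and}\quad\theta:=\frac{SL}{m}\to\infty,\qquad\text{where }L:=\log\frac NS. \tag{3.1}$$
Then $\theta\le L$, so $L\to\infty$, and eventually $m+1\le SL\le N$. Inequalities in the probabilistic arguments are asserted for sufficiently large $\theta$. We write w.h.p. for "with probability tending to one".

### 3.1 Admissible profiles

Let
$$K:=\lfloor m/d\rfloor\ge2S,\qquad w_k:=m+1-kd.$$
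Then $1\le w_K\le d$ and $w_{K+1}\le0$.

The following definition describes a vector with $k$ groups of sizes about $e^{-L\alpha_i}$ and a relative residual of about $e^{-L\alpha_{k+1}}$.

**Definition 3.1.** *Let $S\le k\le K$. A sequence $0=\alpha_1=\dots=\alpha_S\le\alpha_{S+1}\le\dots\le\alpha_{k+1}$ is an admissible profile of order $k$ if*
$$w_j\alpha_{j+1}+d\sum_{i\le j}\alpha_i\le j\qquad\text{for }S\le j\le k. \tag{3.2}$$

Equality holds throughout (3.2) for the profile
$$a_1=\dots=a_S=0,\qquad a_{k+1}:=\frac{S-1}{w_S}+\sum_{j=S}^k\frac1{w_j}\quad(S\le k\le K).$$
For $c,t\ge0$, put
$$g_k(t):=\frac{k-d\sum_{i\le k}\min\{a_i,t\}}{w_k},\qquad\psi_k(c,t):=\sum_{i=S+1}^ke^{-c\min\{a_i,t\}}.$$
Both functions are constant in $t$ for $t\ge a_k$, where $g_k(t)=a_{k+1}$. Moreover,
$$k/m\le a_{k+1}\le g_k(t)\le k/w_k. \tag{3.3}$$

**Definition 3.2.** *The critical constant is*
$$c_*:=\min\{c\ge0:\ \psi_K(c,t)+e^{-cg_K(t)}\le S\text{ for some }t\ge0\}.$$
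*For $0\le c<c_*$, the rate function is*
$$\gamma(c):=\max\{g_k(t):\ S\le k\le K,\ t\ge0,\ \psi_k(c,t)\le S\}.$$
*For $c\ge c_*$, we set $\gamma(c):=+\infty$.*

The function $\gamma$ is nondecreasing, and $\gamma(0)=2S/w_{2S}$. In particular,
$$L\gamma(c)\ge2\theta\qquad\text{for all }c\ge0. \tag{3.4}$$

The first lemma shows that truncations of $(a_i)$ are the extremal profiles.

**Lemma 3.1.** (i) *For each $t\ge0$, the profile $(\min\{a_1,t\},\dots,\min\{a_k,t\},g_k(t))$ is admissible.*

(ii) *For each admissible profile $\alpha$ of order $k$, there is $t\ge0$ such that*
$$\alpha_{k+1}\le g_k(t)\quad\text{and}\quad\psi_k(c,t)\le\sum_{i=S+1}^ke^{-c\alpha_i}\quad\text{for all }c\ge0.$$

*Proof.* (i) Monotonicity follows from (3.3). The constraints with $j<k$ hold because their coefficients are positive and truncation decreases each $a_i$. The constraint with $j=k$ is an equality.

(ii) Let $P_j:=\sum_{i\le j}\alpha_i$. Constraint (3.2) reads $w_jP_{j+1}\le j+w_{j+1}P_j$. Since $w_{j+1}>0$ for $j<k$, induction gives $P_j\le\sum_{i\le j}a_i$ for $j\le k$. We can therefore choose $t$ so that the numbers $b_i:=\min\{a_i,t\}$ satisfy $\sum_{i\le k}b_i=P_k$. Then (3.2) with $j=k$ gives $\alpha_{k+1}\le g_k(t)$.

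Let $\ell\le k$ be the last index with $a_\ell\le t$. The sequence $j\mapsto\sum_{i\le j}(b_i-\alpha_i)$ is nonnegative for $j\le\ell$. It is concave for $\ell\le j\le k$ and vanishes at $k$, so it is nonnegative throughout. The weights $e^{-cb_i}$ are nonincreasing. Convexity and summation by parts now give
$$\sum_{i\le k}(e^{-c\alpha_i}-e^{-cb_i})\ge c\sum_{i\le k}e^{-cb_i}(b_i-\alpha_i)\ge0.\qquad\square$$

**Lemma 3.2.** *One has $w_{2S}/K\le c_*\le m/S$. Moreover, $\gamma(c)=\gamma(0)$ for $c\le c_0:=dw_{2S}/(m+1)$.*

*Proof.* For $t=a_K$ and $c>0$, (3.3) gives
$$\psi_K(c,t)+e^{-cg_K(t)}\le\sum_{k\ge S}e^{-ck/m}\le m/c. \tag{3.5}$$
Hence $c_*\le m/S$.

Next, take $c=c_*$ and a corresponding $t$. Put $g=g_K(t)$ and $P=\sum_{i\le K}\min\{a_i,t\}$. From $e^{-y}\ge1-y$ we get $cP\ge K-2S+e^{-cg}$. As $d\ge w_K$,
$$cK=cdP+cw_Kg\ge d(K-2S)+w_K(e^{-cg}+cg)\ge w_{2S}.$$
In particular, $c_0<c_*$.

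Finally, let $0<c\le c_0$ and $\psi_k(c,t)\le S$. If $k\le2S$, then $g_k(t)\le\gamma(0)$ by (3.3). If $k>2S$, then $c\sum_{i\le k}\min\{a_i,t\}\ge k-2S$ as above. Since $d/c\ge1+d\gamma(0)$,
$$w_kg_k(t)\le k-(k-2S)(1+d\gamma(0))=w_k\gamma(0).\qquad\square$$

### 3.2 Necessity of admissibility

We show that every nearly annihilated vector obeys (3.2), up to a factor $1+\delta$.

**Lemma 3.3.** *Fix $\delta\in(0,1)$. The following assertions hold w.h.p.*

(i) *$\|Ay\|\le\theta\|y\|$ whenever $\|y\|_{2,0}\le S$.*

(ii) *Whenever $S\le k\le K$, $1\ge v_{S+1}\ge\dots\ge v_{k+1}>0$, and some $y$ satisfies*
$$\|y\|_{2,0}\le k,\quad\|y^{[S]}\|^2=S,\quad u_i(y)\le v_i\ \ (S<i\le k),\quad\|Ay\|\le3\theta\sqrt S\,v_{k+1},$$
*one has*
$$w_k\log\frac1{v_{k+1}}+d\sum_{i=S+1}^k\log\frac1{v_i}\le(1+\delta)kL.$$

*Proof.* (i) A standard Gaussian $m\times r$ matrix has norm exceeding $\sqrt m+\sqrt r+s$ with probability at most $e^{-s^2/2}$. Take $r=Sd$ and $s=2\sqrt{SL}$. A union bound over the $\binom NS\le e^{S(L+1)}$ supports shows that w.h.p. all the corresponding submatrices of $A$ have norm at most $2+2\sqrt\theta\le\theta$.

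(ii) Suppose that (i) holds and that (ii) fails for some $k,v,y$. Set
$$n_i:=\lfloor\log(1/v_i)\rfloor,\qquad\tau:=e^{-n_{k+1}},\qquad D(n):=w_kn_{k+1}+d\sum_{i=S+1}^kn_i.$$
The coefficients of $D$ sum to $w_S\le m=o(kL)$, so $D(n)\ge(1+\delta/2)kL$.

Fix the $k$ groups, the $S$ leading ones among them, the integer $n_i$ attached to each remaining group, and $n_{k+1}$. The sphere of radius $\sqrt S$ in $\mathbb R^{Sd}$ contains a $\tau\sqrt S$-net with at most $2Sd(3/\tau)^{Sd-1}$ points [12, Proposition 2.1]. The ball of radius $e^{-n_i}\ge\tau$ in $\mathbb R^d$ has a $\tau$-net with at most $(3e^{-n_i}/\tau)^d$ points. The product of these nets therefore has cardinality at most
$$6^m\tau^{1-kd}\exp\Big(-d\sum_{i=S+1}^kn_i\Big).$$

Let $y'$ approximate $y$ in this product. Then $\|y'\|\ge\sqrt S$. Split $y-y'$ into $\lceil k/S\rceil$ pieces, each with at most $S$ groups and norm at most $\tau\sqrt S$. By (i),
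$$\|Ay'\|\le5(k/S)\theta\tau\sqrt S.$$
For fixed $y'$, the chi-square lower tail gives $\mathbb P(\|Ay'\|\le s\|y'\|)\le(\sqrt e\,s)^m$. Thus the product net contains such a point with probability at most
$$(50\,\theta k/S)^me^{-D(n)}.$$
The first factor is $e^{o(kL)}$ uniformly in $k$, because $m\log(50\,\theta k/S)\le kL\log(50\,\theta)/\theta$.

There are at most $2^k\binom Nk\le e^{k(L+2)}$ choices of the groups and their leading subset. List the remaining groups by index and sum over all nonnegative integer vectors $n$, whether monotone or not. Since the coefficients of $D$ are at least one,
$$\sum_{D(n)\ge(1+\delta/2)kL}e^{-D(n)}\le e^{-(1+\delta/4)kL}\sum_ne^{-\delta D(n)/8}\le\frac{e^{-(1+\delta/4)kL}}{(1-e^{-\delta/8})^{k}}.$$
The total probability is therefore at most $\sum_{k\ge S}e^{-\delta kL/5}\to0$. □

### 3.3 Sufficiency of admissibility

Conversely, every admissible profile with a bounded tail is realized, up to a factor $1-\delta$. The second case of the next lemma will produce exact null vectors.

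**Lemma 3.4.** *Fix $\delta\in(0,1)$. Let $\alpha$ be a deterministic admissible profile of order $k$, which may depend on the parameters, and put $v_i:=e^{-(1-\delta)L\alpha_i}$. Let either*
$$(r,\eta)=(k,v_{k+1}),\qquad\text{or}\qquad k=K\ \text{ and }\ (r,\eta)=(K+1,e^{-(SL)^4}).$$
*Suppose that $\sum_{i=S+1}^rv_i^2\le S$. Then w.h.p. there is a vector $x$ with*
$$\|x\|_{2,0}\le r,\quad2\le u_S(x)\le u_1(x)\le4,\quad u_i(x)\le v_i\ \ (S<i\le r),\quad\|Ax\|\le\theta\eta\|x\|.$$

*Proof.* Since $\alpha_{k+1}\le k\le SL$, in both cases $e^{-(SL)^4}\le\eta\le v_{k+1}$.

*Step 1: a planted model.* Choose $r$ disjoint batches, each of $N':=\lfloor N/r\rfloor\ge e^L/(2L)$ groups. Define a random vector $X$, independently across batches, as follows. In batch $i$, select one group uniformly and draw $\xi_i$ uniformly from $\{\xi\in\mathbb R^d:1/2\le\|\xi\|\le1\}$. Put $4\xi_i$ on the selected group if $i\le S$, and $v_i\xi_i$ otherwise. All other entries are zero. Then $X$ has the required group norms, and
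$$4S\le\|X\|^2\le17S.$$

Let $\kappa:=1-\eta^2$. Let $\mathbb Q$ be the law of a matrix whose rows, given $X$, are independent centered Gaussian vectors with covariance
$$\frac1m\Big(\mathbf I-\kappa\frac{XX^\top}{\|X\|^2}\Big).$$
By Markov's inequality, the conclusion of the lemma has $\mathbb Q$-probability at least $1-\theta^{-2}$. It suffices to show that the total variation distance between $\mathbb Q$ and the law $\mathbb P$ of $A$ tends to zero.

Let $X'$ be an independent copy of $X$, and put
$$R:=\frac{\langle X,X'\rangle}{\|X\|\|X'\|},\qquad Z:=\sqrt{1-\kappa^2R^2}\ge\max\{\eta,\sqrt{1-R^2}\}.$$
Gaussian integration in each row gives the usual identity $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2=\mathbb EZ^{-m}$; cf. [11]. By the Cauchy–Schwarz inequality, it remains to prove $\mathbb EZ^{-m}\le1+o(1)$.

*Step 2: the region $Z>1/\theta$.* By convexity, $-\log(1-y)\le4y\log\theta$ for $0\le y\le1-\theta^{-2}$. Hence $Z^{-m}\le\exp(2mR^2\log\theta)$ in this region.

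We have $|R|\le|Y|$, where $Y:=\langle X,X'\rangle/(4S)$. The variable $Y$ is a sum of $r\le SL$ independent symmetric terms. Each is bounded by $4/S$ and is nonzero with probability at most $1/N'$. For $0\le\zeta\le m\sqrt\theta$, it follows that
$$\log\mathbb Ee^{\zeta Y}\le\frac r{N'}\Big(\cosh\frac{4\zeta}S-1\Big)\le16L^3e^{-L+4L/\sqrt\theta}\,\frac{\zeta^2}m\le\frac{\zeta^2}{2m\sqrt\theta}.$$
Taking $\zeta=m\sqrt\theta\,y$ gives $\mathbb P(|R|\ge y)\le2e^{-m\sqrt\theta\,y^2/2}$ for $0\le y\le1$. Since $|R|\le1$, integration yields
$$\mathbb E[Z^{-m};Z>1/\theta]\le1+\frac{4\log\theta}{\sqrt\theta/2-2\log\theta}=1+o(1).$$

*Step 3: the region $Z\le1/\theta$.* Let $\eta\le\tau\le1/\theta$. If $Z\le\tau$, then $\|X'-\sigma X\|\le\tau\|X'\|$ for some $|\sigma|\le3$. Rounding $\sigma$ toward zero to a multiple of $\tau$ leaves at most $7/\tau$ values and gives $\|X'-\sigma X\|^2\le68S\tau^2$.

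Condition on $X$, and write $X_{(i)}$ for its restriction to batch $i$. The exponential Markov inequality gives
$$\mathbb P(Z\le\tau)\le\frac7\tau e^{68m}\sup_{\sigma,X}\prod_{i=1}^r\mathbb E_{X'}\exp\Big(-\frac m{S\tau^2}\|X'_{(i)}-\sigma X_{(i)}\|^2\Big). \tag{3.6}$$
Let $j\ge S$ be the number of indices $i\le r$ with $v_i\ge\theta\tau$. We bound the factors with $i>j$ by one. For $i\le j$, put $y:=v_i/\tau\ge\theta$ and distinguish two events.

- If $X'$ and $X$ select different groups, the contribution is at most $e^{-my^2/(4S)}\le e^{-L}y^{-d}$. Indeed, $my^2/(8S)\ge L\theta/8\ge L$, and $my^2/(8S)\ge dy^2/4\ge d\log y$.
- They select the same group with probability $1/N'$. The annulus has volume at least $\frac12(2/\sqrt d)^d$, and the Gaussian integral over $\xi_i'\in\mathbb R^d$ is at most $(\pi/(2dy^2))^{d/2}$. The contribution is therefore at most $2y^{-d}/N'\le4Le^{-L}y^{-d}$.

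Substituting in (3.6), we obtain
$$\tau^{-m}\mathbb P(Z\le\tau)\le7e^{68m}(5Le^{-L})^j\,\Pi,\qquad\Pi:=\tau^{-w_j}\prod_{i\le j}v_i^{-d}.$$

If $j\le k$, then $\tau\ge v_{j+1}/\theta$. This follows from the definition of $j$ when $j<r$, and from $\tau\ge\eta$ when $j=r=k$. Thus (3.2) gives $\Pi\le\theta^me^{(1-\delta)jL}$.

Otherwise $j=K+1$, so $w_j\le0$ and $\tau\le v_{K+1}$. Then
$$\Pi\le v_{K+1}^{-w_K}\prod_{i\le K}v_i^{-d}\le e^{(1-\delta)KL}.$$

In both cases, since $m\log\theta=o(SL)$,
$$\tau^{-m}\mathbb P(Z\le\tau)\le7(e^{68}\theta)^m(5Le^{-\delta L})^S\le e^{-\delta SL/2}.$$
We sum this bound over the intervals $(\tau/e,\tau]$ with $\tau=e^{-\ell}/\theta\ge\eta$, $\ell=0,1,\dots$. As $Z\ge\eta$, this gives
$$\mathbb E[Z^{-m};Z\le1/\theta]\le((SL)^4+1)\,e^{m-\delta SL/2}\to0.\qquad\square$$

### 3.4 The main theorem

Define the critical exponent
$$p_*(A):=\sup\{p\in[0,1]:\Phi_p>0\}.$$
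We use the convention $e^{-\infty}=0$.

**Theorem 3.1.** *Assume (3.1). Fix $\epsilon\in(0,1)$, and let $p\in[0,1]$ depend arbitrarily on $(m,N,S,d)$. Then w.h.p.*
$$\exp\big[-(1+\epsilon)L\,\gamma((1+\epsilon)pL)\big]\ \le\ \Phi_p\ \le\ \exp\big[-(1-\epsilon)L\,\gamma((1-\epsilon)pL)\big].$$
*In particular, $p_*(A)L/c_*\to1$ in probability.*

*Proof.* Put $\delta:=\epsilon/2$.

*Lower bound.* Let $c:=(1+\epsilon)pL$. We may assume $c<c_*$, and then Lemma 3.2 gives $p\le1/\theta\to0$. We work on the event of Lemma 3.3.

Let $x\in C_p(S)$ be normalized, and let $S\le j\le K$. Split $x-x^{[j]}$ into consecutive blocks of $S$ groups in decreasing order. The first block has norm at most $\sqrt S\,u_{j+1}$. Each later block has norm at most $S^{-1/2}$ times the sum of the group norms in its predecessor. By Lemma 3.3(i) and (1.3),
$$\|A(x-x^{[j]})\|\le\theta\Big(\sqrt S\,u_{j+1}+\frac1{\sqrt S}\sum_{i>j}u_i\Big)\le2\theta\sqrt S\,u_{j+1}^{1-p}. \tag{3.7}$$

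We claim that
$$\|Ax\|\ge\sqrt S\,e^{-(1+\delta)L\gamma(c)}. \tag{3.8}$$
This is clear if $\|Ax\|\ge\sqrt S$. Otherwise, take any $\rho$ with $\|Ax\|/\sqrt S<\rho\le1$. For $S<i\le K+1$, set
$$v_i:=\max\{u_i^{1-p},\rho\},\qquad\alpha_i:=\frac{\log(1/v_i)}{(1+\delta)L},$$
and set $\alpha_i:=0$ for $i\le S$. By (3.7), $\|Ax^{[j]}\|\le3\theta\sqrt S\,v_{j+1}$ for each $j$. Lemma 3.3(ii) shows that $\alpha$ is admissible of order $K$.

Let $k-S$ be the number of indices $i\in(S,K+1]$ with $u_i^{1-p}>\rho$. For these indices, $u_i^p=v_i^{p/(1-p)}\ge e^{-c\alpha_i}$, because $(1+\delta)/(1-p)\le1+\epsilon$. Hence (1.3) gives
$$\sum_{i=S+1}^ke^{-c\alpha_i}\le S.$$
If $k=K+1$, Lemma 3.1(ii) would give $\psi_K(c,t)+e^{-cg_K(t)}\le S$ for some $t$, contrary to $c<c_*$. Thus $k\le K$ and $v_{k+1}=\rho$.

Applying Lemma 3.1(ii) to $(\alpha_1,\dots,\alpha_{k+1})$ gives $\alpha_{k+1}\le\gamma(c)$. Letting $\rho$ decrease to $\|Ax\|/\sqrt S$ proves (3.8). Finally, $\|x^{[2S]}\|\le\sqrt{2S}$, and by (3.4) the factor $\sqrt2$ is absorbed when $\delta$ is replaced by $\epsilon$.

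*Upper bound below the critical constant.* Now let $c:=(1-\epsilon)pL$, and suppose that $c<c_*$. Choose $(k,t)$ attaining $\gamma(c)$, and let $\alpha$ be the profile in Lemma 3.1(i). With $v_i$ as in Lemma 3.4,
$$\sum_{i=S+1}^kv_i^2\le\sum_{i=S+1}^kv_i^p\le\psi_k(c,t)\le S.$$
The first case of Lemma 3.4 therefore provides, w.h.p., a vector $x\in C_p(S)$. This vector satisfies $\|x\|\le3\|x^{[2S]}\|$, so
$$\Phi_p\le3\theta e^{-(1-\delta)L\gamma(c)}\le e^{-(1-\epsilon)L\gamma(c)},$$
where the last step uses (3.4).

*Upper bound above the critical constant.* Suppose instead that $c\ge c_*$. Choose $t$ with $\psi_K(c,t)+e^{-cg_K(t)}\le S$, and take the corresponding profile of order $K$. The second case of Lemma 3.4 provides, w.h.p., a vector $x$ with
$$\sum_{i\le S}u_i^p-\sum_{i>S}u_i^p\ge(2^p-1)S\ge\frac p2,\qquad\|Ax\|\le\theta\sqrt{17S}\,e^{-(SL)^4}. \tag{3.9}$$
We correct $x$ to an exact null vector.

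Let $B$ consist of the first $m$ columns of $A$. The norm of a column of $(\sqrt mB)^{-1}$ is the reciprocal of the distance from a row of $\sqrt mB$ to the span of the other rows. That distance is distributed as $|\mathcal N(0,1)|$. A union bound shows that w.h.p. all these norms are at most $mL$, and hence $\|B^{-1}\|\le m^2L$.

Let $z$ equal $-B^{-1}Ax$ on the first $m$ coordinates and zero elsewhere. Then $A(x+z)=0$ and $\|z\|\le e^{-(SL)^4/2}$. Lemma 3.2 gives $p\ge1/(KL)\ge(SL)^{-2}$, so
$$\|z\|_{2,p}^p\le me^{-(SL)^2/2}<p/2.$$
By (3.9) and the subadditivity of $y\mapsto y^p$, the $S$ leading groups of $x$ carry strictly more than half of $\|x+z\|_{2,p}^p$. Thus $0\ne x+z\in C_p(S)$, and $\Phi_p=0$.

For the last assertion, apply the two bounds with $p=(1\mp3\epsilon)c_*/L$ and small $\epsilon$, and use the monotonicity of $\Phi_p$. □

**Remark 3.1.** If $m,S,d$ are fixed and $p\log N\to c$, then $\Phi_p=N^{-\gamma(c)+o(1)}$ in probability at each continuity point $c<c_*$ of $\gamma$. The function $\gamma$ can jump. For $m=3$ and $S=d=1$, it equals $1$ until the root $c\approx1.27$ of $e^{-c/3}+e^{-5c/6}=1$, where it jumps to $11/6$. This is why $\epsilon$ appears in the argument of $\gamma$.

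## 4 Phase transitions

We now evaluate Theorem 3.1 in three ranges of $m$. Assumption (3.1) remains in force, and asymptotic equivalence of random quantities is meant in probability.

### 4.1 Minimal sample size

If $m<2Sd$, then $\Phi(2S)=0$. The first corollary gives the critical exponent as soon as $\Phi(2S)$ becomes positive.

**Corollary 4.1.** (i) *If $d=1$, $S\to\infty$ and $m=2S+j$ with $j\ge0$ fixed, then*
$$p_*(A)\sim\frac{j+1}{2S\log(N/S)}.$$

(ii) *If $d\ge4$ and $m=2Sd$, then, with $E:=(1+\frac1{Sd})^{Sd+1}$,*
$$p_*(A)\sim\frac{\log(dE)}{2S\log(N/S)}.$$

*Proof.* (i) Here $K=m$, and Lemma 3.2 gives $c_*\ge(j+1)/m$. We also have $\sum_{i\le m+1}a_i=m$ and $a_{m+1}=O(\log S)$. For $c=(1+\epsilon)(j+1)/m$ and large $S$, the inequality $e^{-y}\le1-y+y^2$ yields
$$\sum_{i=S+1}^{m+1}e^{-ca_i}\le S+j+1-cm(1-ca_{m+1})\le S.$$
Taking $t=a_K$ in Definition 3.2 shows that $c_*\le c$.

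(ii) Here $K=2S$ and $w_K=1$. Let $\bar t$ be the mean of $\min\{a_i,t\}$ over $S<i\le2S$, and put $y=e^{-c\bar t}$. Jensen's inequality gives
$$\psi_K(c,t)+e^{-cg_K(t)}\ge Sy+e^{-2Sc}y^{-Sd},$$
with equality if $t\le a_{S+1}=S/(Sd+1)$. The right side is at most $S$ exactly when $e^{-2Sc}\le S(1-y)y^{Sd}$. The maximum of the latter expression is $1/(dE)$, attained at $y=Sd/(Sd+1)$. Hence $c_*\ge\log(dE)/(2S)$.

At $c=\log(dE)/(2S)$, the maximizing $y$ corresponds to
$$t=a_{S+1}\,\frac{2\log E}{\log(dE)}.$$
Since $E\le4\le d$, we have $t\le a_{S+1}$, so the lower bound on $c_*$ is attained. □

### 4.2 Proportional sample size

For $\beta>2$, put $\nu_1:=1-2/\beta$, and let $\nu_2$ be the positive root of
$$(\beta-1)e^{-\nu/(\beta-1)}=1+\nu.$$
For example, $\beta=3$ gives $\nu_1=1/3$ and $\nu_2\approx0.53$.

**Corollary 4.2.** *Suppose that $S\to\infty$, $m/(Sd)\to\beta\in(2,\infty)$ and $pL/d\to\nu\in[0,\infty)$. Then $\nu_1<\nu_2$, $\log\Phi(2S)\sim-\frac{2L}{(\beta-2)d}$, and the following assertions hold.*

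(i) *If $\nu<\nu_1$, then $\log\Phi_p\sim\log\Phi(2S)$.*

(ii) *If $\nu_1<\nu<\nu_2$, there are constants $1<b_1<b_2<\infty$, depending only on $\beta$ and $\nu$, such that w.h.p. $\Phi(2S)^{b_2}\le\Phi_p\le\Phi(2S)^{b_1}$.*

(iii) *If $\nu>\nu_2$, then $\Phi_p=0$ w.h.p.*

*Proof.* We have $d\gamma(0)\to2/(\beta-2)$. The conditions on $\nu$ are open and $\gamma$ is monotone. By Theorem 3.1, it therefore suffices to study $\gamma(c)$ when $c/d\to\nu$. Assertion (i) follows from Lemma 3.2, since $c_0/d\to\nu_1$.

For $1<y<\beta$,
$$d\,a_{\lceil yS\rceil}\to a(y):=\frac1{\beta-1}+\log\frac{\beta-1}{\beta-y},$$
and
$$J(\nu):=\int_1^\beta e^{-\nu a(y)}\,dy=\frac{\beta-1}{1+\nu}e^{-\nu/(\beta-1)}.$$
Since $\int_1^\beta a(y)\,dy=\beta$, we have $J(\nu_1)>\beta-1-\nu_1\beta=1$. Thus $\nu_1<\nu_2$.

If $\nu>\nu_2$, bounded convergence gives $S^{-1}\sum_{i=S+1}^{K+1}e^{-ca_i}\to J(\nu)<1$. Hence eventually $c\ge c_*$, which proves (iii).

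If $\nu<\nu_2$, choose $y_0<\beta$ with $\int_1^{y_0}e^{-\nu a(y)}\,dy>1$. Eventually $\psi_k(c,t)>S$ for all $t$ and all $k\ge y_0S$. Hence $c<c_*$ and $\limsup d\gamma(c)\le y_0/(\beta-y_0)$. This gives $b_2$.

Finally, suppose that $\nu>\nu_1$. Take $k=\lfloor(2+h)S\rfloor$ and $t=c^{-1}\log(1+h)$, with $h>0$ small and fixed. Eventually $t\le a_{S+1}$, so $\psi_k(c,t)\le S$. Moreover,
$$d\,g_k(t)\to\frac{2+h-(1+h)\log(1+h)/\nu}{\beta-2-h}.$$
At $h=0$, this limit equals $2/(\beta-2)$, and its derivative in $h$ is positive because $\nu>1-2/\beta$. Thus $\liminf\gamma(c)/\gamma(0)>1$, which gives $b_1$. □

In phase (ii), exact recovery still holds for every $S$-group sparse vector. However, the factor $\Phi_p^{-4/(2-p)}$ in (1.2) exceeds its value at $p=0$ by a positive power of $(N/S)^{1/d}$.

### 4.3 Large sample size

When $m$ is much larger than $Sd$, the whole curve has an elementary limit. Let $\Omega=0.5671\ldots$ be the solution of $e^{-\Omega}=\Omega$.

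**Corollary 4.3.** *Suppose that $S\to\infty$ and $m/(Sd)\to\infty$. If $pSL/m\to\mu\in(0,\infty)$, then*
$$(\Phi_p)^p\to\max\{e^{-\mu}-\mu,\,0\}\quad\text{in probability}.$$
*Moreover, $p_*(A)\sim\Omega m/(S\log(N/S))$.*

*Proof.* Let $cS/m\to\mu$. If $k/S\to y\in[1,\infty)$, then $w_k\sim m$. By (3.3), $cg_k(t)\to\mu y$ uniformly in $t$, and
$$\frac1S\min_t\psi_k(c,t)\to\int_1^ye^{-\mu s}\,ds=\frac{e^{-\mu}-e^{-\mu y}}\mu.$$

If $\mu<\Omega$, define $y_0$ by $e^{-\mu y_0}=e^{-\mu}-\mu$. The largest $k$ with $\min_t\psi_k(c,t)\le S$ is $(y_0+o(1))S<K$. Hence eventually $c<c_*$, and $e^{-c\gamma(c)}\to e^{-\mu}-\mu$.

If $\mu>\Omega$, the geometric sum in (3.5) equals $(e^{-\mu}/\mu+o(1))S<S$. Hence eventually $c\ge c_*$. The two cases together show that $c_*\sim\Omega m/S$.

By Theorem 3.1, w.h.p. $(\Phi_p)^p$ lies between the two values of $e^{-c\gamma(c)}$ at $c=(1\pm\epsilon)pL$. Letting $\epsilon\to0$ gives the stated limit. □
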